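\documentclass[12pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of planted clique recovery \\ in random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Avrachenkov, Bobu, Litvak and Michielan gave three conditions, each of which guarantees that their common neighbours (CN) algorithm recovers a clique planted in a random geometric graph. We give a short proof of this theorem. One condition follows from the degree of a single unplanted vertex, and the other two are read off from one Poisson sum. The argument keeps the original constants and removes two restrictions on the clique size. It gives the whole theorem in every dimension $d\ge2$. In dimension one we prove two of the conditions, with the radius bounded away from $1/4$, and show by counterexamples that the rest of the statement fails there.
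\end{abstract}

\section{Introduction}

In the planted clique problem, $k$ randomly chosen vertices of a random graph are made pairwise adjacent, and one has to find them from the resulting graph alone. For the Erd\H{o}s--R\'enyi graph with edge probability $1/2$, Ku\v{c}era \cite{kucera} showed that the $k$ largest degrees reveal the clique once $k\ge C\sqrt{n\log n}$. Alon, Krivelevich and Sudakov \cite{aks} reached $k\ge c\sqrt n$ by a spectral method.

An underlying geometry makes much smaller anomalies visible, because it constrains the neighbourhoods of a graph. This has been used to filter out randomly inserted edges \cite{pstw,ktw}, to detect botnets \cite{botnet}, and to recover communities in the geometric block model \cite{gmps,yusu}. Avrachenkov, Bobu, Litvak and Michielan \cite{ablm} applied it to planted cliques. Their \textit{CN-algorithm} searches for an edge whose endpoints and common neighbours form a $k$-clique. Their main result \cite[Theorem 4]{ablm} says that it succeeds under any one of three conditions on $k$ and the average degree. In particular, it can find a single planted edge.

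The only earlier proof known to us is the one in \cite{ablm}. It studies separately whether the common neighbours of an edge form a clique and whether there are exactly $k-2$ of them. The first question is treated in two density regimes, one of them by a tessellation. The second is treated in six cases, according to the size of $k$ and to whether an endpoint is planted.

Our contribution is a proof that avoids these cases and never needs the distribution of the number of common neighbours after planting. It rests on two observations. First, an edge that misleads the algorithm has an unplanted endpoint, which must have had degree at least $k-1$ before planting. This alone gives the condition for large cliques. Second, if a suitable lens between the endpoints contains $\ell$ vertices, then they form a clique with probability exponentially small in $\ell$, planted edges included. Summing over $\ell\le k-2$ gives both remaining conditions. We take two ideas from \cite{ablm}: a planted pair at distance more than twice the connection radius reveals the clique, and the lens contains two regions that no geometric edge can join. No result of \cite{ablm} is used.

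Section \ref{sec:problem} describes the model and the algorithm, and Section \ref{sec:analysis} states the results. Section \ref{sec:proof} contains the complete proof for $d\ge2$. Section \ref{sec:one} deals with $d=1$, where the original statement needs a correction. Section \ref{sec:conclusion} closes with an open question.

\section{Problem statement}\label{sec:problem}

Fix $d\ge1$ and let $U$ be the unit $d$-dimensional torus with its Euclidean metric $d_T$. Let $X_1,X_2,\dots$ be independent uniform points of $U$, and let $N\sim\Poi(n)$ be independent of them. For $0<r<1/4$, the graph $G(n,r)$ has vertices $1,\dots,N$, with $i$ and $j$ adjacent when $d_T(X_i,X_j)\le r$. Its average degree is $\mu=n\phi_dr^d$, where $\phi_d$ is the volume of the unit ball.

Let $k\ge2$. Given $N$ and the positions, choose a uniformly random set $K$ of $k$ vertices, which we call \textit{planted}, and join all pairs in $K$. This produces the graph $G_k(n,r)$. Both $r$ and $k$ may depend on $n$. An algorithm \textit{succeeds} if, given this graph and $k$, it returns $K$.

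\paragraph*{Well-posedness of the problem}
The model requires $N\ge k$, so we assume $\PP(N\ge k)\to1$ and count $N<k$ as a failure. As in \cite{ablm}, we exclude the regime in which $k$ is bounded and $\mu$ is of order $n$; that is, we assume
\begin{equation}\label{eq:wellposed}
    \min\{\mu/n,\ 1/k\}\to0 .
\end{equation}

\paragraph*{Notation}
Limits are taken as $n\to\infty$, and \textit{with high probability} (w.h.p.) means with probability tending to one. We write $p_\lambda(\ell)=e^{-\lambda}\lambda^\ell/\ell!$, and $B(x,r)$ for a closed ball in $U$. The positions form a Poisson process $\mathcal P=\{X_1,\dots,X_N\}$ of intensity $n$. We compute first moments by the Mecke formula \cite[Chapter 4]{lastpenrose}, with $s=1$ or $2$: for measurable $f\ge0$,
\begin{multline}\label{eq:mecke}
    \EE\sum_{i_1,\dots,i_s\text{ distinct}} f\bigl(X_{i_1},\dots,X_{i_s};\,\mathcal P\setminus\{X_{i_1},\dots,X_{i_s}\}\bigr)\\
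    =n^s\int_{U^s}\EE f(x_1,\dots,x_s;\,\mathcal P)\,dx_1\cdots dx_s .
\end{multline}

\subsection{Common Neighbours (CN) algorithm}

For an edge $ij$ of $G_k(n,r)$, let $S_{ij}$ consist of $i$, $j$ and their common neighbours in that graph. Call the edge \textit{accepted} if $S_{ij}$ is a clique with exactly $k$ vertices. The CN-algorithm of \cite{ablm} scans the edges and returns $S_{ij}$ for the first accepted one. If there is none, it returns the empty set.

Two geometric constants govern its performance. The lens
\[
    \Lambda=\bigl\{z\in\mathbb R^d:\ (|z_1|+\tfrac12)^2+z_2^2+\dots+z_d^2\le1\bigr\}
\]
is the intersection of two unit balls whose centres are at distance one. For $d\ge2$ it contains the regions
\[
    R_1=\{z\in\Lambda: z_2>\tfrac12\},\qquad R_2=\{z\in\Lambda: z_2<-\tfrac12\}.
\]
They have the same volume, which is positive because $(0,\frac34,0,\dots,0)$ is an interior point of $R_1$. Every point of $R_1$ is at distance more than one from every point of $R_2$. Put
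\[
    c_1=\vol(R_1)/\phi_d,\qquad c_2=\vol(\Lambda)/\phi_d .
\]
In the proofs of \cite{ablm}, the constant $c_{2,d}$ is our $c_2$, and $c_{1,d}$ is the relative volume of each of two such separated regions. Our argument applies unchanged to any two subsets of $\Lambda$ with equal positive volume and this separation, so nothing is lost in either constant.

\section{Analysis of the algorithm}\label{sec:analysis}

The positive result holds for every order of scanning the edges.

\begin{theorem}[CN-algorithm -- positive result]\label{thm:main}
Let $d\ge2$. The CN-algorithm succeeds w.h.p.\ under any one of the following conditions:
\begin{align}
    &\mu n\,e^{-c_1\mu}\to0; \tag{C1}\label{C1}\\
    &\mu n\,p_{c_2\mu}(k-2)\to0\quad\text{and}\quad k-2\le c_2\mu; \tag{C2}\label{C2}\\
    &\mu n\,p_{\mu}(k-2)\to0\quad\text{and}\quad k-2\ge\mu. \tag{C3}\label{C3}
\end{align}
If $d=1$ and $\limsup r<1/4$, it succeeds w.h.p.\ under \eqref{C2} or \eqref{C3}.
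\end{theorem}

These are the three conditions of \cite[Theorem 4]{ablm}, with two hypotheses removed. There, \eqref{C1} also requires $k\le\alpha n$ for some $\alpha<1$, and \eqref{C3} also requires $k=o(n/\mu)$.

The statement in \cite{ablm} allows $d=1$ without qualification. On the circle, however, $\Lambda$ has diameter one and the regions $R_1,R_2$ do not exist. Also, a ball of radius $2r$ can cover almost the whole circle (a proviso against this appears at the end of the proof of \cite[Lemma 3]{ablm}). The next result shows that neither qualification in the last sentence of Theorem \ref{thm:main} can be dropped.

\begin{theorem}[CN-algorithm -- negative result on the circle]\label{thm:negative}
Let $d=1$. The CN-algorithm fails w.h.p.\ in each of the following settings:
\begin{enumerate}
    \item[(i)] $k=\lceil\log^2n\rceil+1$ and $\mu=2(k-1)$, with the edges scanned in lexicographic order;
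    \item[(ii)] $k=\lceil\log n\rceil$ and $r=1/4-1/n$, with the edges scanned in any order.
\end{enumerate}
\end{theorem}

Both settings are well posed and have $k=o(n)$. Whatever positive values are given to $c_1$ and $c_2$, the first satisfies \eqref{C1} and the second satisfies \eqref{C2}.

\section{Proofs for the CN-algorithm}\label{sec:proof}

An accepted edge inside $K$ has $S_{ij}\supseteq K$, and hence $S_{ij}=K$. Call an accepted edge \textit{false} if it has an unplanted endpoint. Planting does not change the edges at an unplanted vertex, so a false edge is an edge of $G(n,r)$. Within the event $\{N\ge k\}$, let $\mathcal A$ be the event that no edge inside $K$ is accepted, and $\mathcal B$ the event that a false edge exists. It suffices to show that $\PP(\mathcal A)\to0$ and $\PP(\mathcal B)\to0$.

Let $\rho=2^d\mu/n$ be the volume of a ball of radius $2r$. For $d\ge2$ such a ball fits inside the product of a disc of radius $1/2$ and a unit cube of dimension $d-2$. Thus
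\begin{equation}\label{eq:rho}
    \rho\le\pi/4\quad\text{and}\quad \mu\le\pi n/16<n/5\qquad(d\ge2).
\end{equation}

\begin{lemma}\label{lem:basic}
For every $d\ge1$,
\[
    \PP(\mathcal A)\le\rho^{k-1}\qquad\text{and}\qquad \PP(\mathcal B)\le n\,\PP\bigl(\Poi(\mu)\ge k-1\bigr).
\]
\end{lemma}

\begin{proof}
Two planted vertices at distance more than $2r$ have no unplanted common neighbour, so their edge is accepted. Hence on $\mathcal A$ all planted vertices lie within $2r$ of the first one, which gives the first bound.

If $ij$ is false and $i\notin K$, then the other $k-1$ members of $S_{ij}$ are neighbours of $i$ already in $G(n,r)$. By \eqref{eq:mecke}, the expected number of vertices of degree at least $k-1$ in $G(n,r)$ is $n\,\PP(\Poi(\mu)\ge k-1)$.
\end{proof}

\begin{lemma}\label{lem:lens}
Let $d\ge2$ and $q=c_1/c_2$. Then
\begin{equation}\label{eq:lens}
    \PP(\mathcal B,\ N\ge2k)\le3\mu n\sum_{\ell=0}^{k-2}p_{c_2\mu}(\ell)\,(1-q)^\ell .
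\end{equation}
\end{lemma}

\begin{proof}
Let $i\ne j$ satisfy $d_T(X_i,X_j)\le r$. Since $r<1/4$, the ball $B(X_i,r)$ is isometric to a Euclidean ball. Choose orthonormal coordinates on it, as a measurable function of $(X_i,X_j)$, in which these two points are $(\pm t,0,\dots,0)$ with $0\le t\le r/2$. As $|z_1\pm t|\le|z_1|+r/2$, the lens $r\Lambda$ lies in $B(X_i,r)\cap B(X_j,r)$. Let $L$, $a$ and $b$ count the vertices other than $i,j$ in $r\Lambda$, $rR_1$ and $rR_2$, respectively.

If $ij$ is false, then these $L$ vertices belong to the $k$-clique $S_{ij}$, so $L\le k-2$. If moreover $a,b\ge1$, then each of the $a+b$ vertices in the two regions has a neighbour at distance more than $r$, and is therefore planted. Conditionally on $N$ and the positions, $a+b$ given vertices are all planted with probability at most $(k/N)^{a+b}$. So when $N\ge2k$, the conditional probability that $ij$ is false is at most
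\begin{equation}\label{eq:edge}
    \ind\{L\le k-2\}\,\bigl(\ind\{a=0\}+\ind\{b=0\}+2^{-a-b}\bigr).
\end{equation}

Sum \eqref{eq:edge} over the ordered pairs at distance at most $r$. By \eqref{eq:mecke}, the expectation of the sum is $n^2\phi_dr^d=\mu n$ times the expectation of \eqref{eq:edge} for the points of $\mathcal P$ in a fixed copy of $r\Lambda$. There $L\sim\Poi(c_2\mu)$, and given $L=\ell$ the points independently fall in each of the two regions with probability $q$. Each of the three terms in the bracket then has mean $(1-q)^\ell$; for the last one, every point contributes the factor $(1-2q)+2q\cdot\frac12=1-q$. This proves \eqref{eq:lens}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The quantity $\rho$ is bounded away from one, by \eqref{eq:rho} if $d\ge2$ and because $\rho=4r$ if $d=1$. Hence \eqref{eq:wellposed} gives $\PP(\mathcal A)\le\rho^{k-1}\to0$. It remains to bound $\PP(\mathcal B)$.

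Under \eqref{C3} we have $p_\mu(\ell+1)/p_\mu(\ell)=\mu/(\ell+1)\le\mu/(\mu+1)$ for all $\ell\ge k-2$. In every dimension, Lemma \ref{lem:basic} therefore gives
\[
    \PP(\mathcal B)\le n\,p_\mu(k-2)\sum_{m\ge1}\Bigl(\frac{\mu}{\mu+1}\Bigr)^m=\mu n\,p_\mu(k-2)\to0 .
\]

Now let $d\ge2$ and assume \eqref{C1} or \eqref{C2}. For those $n$ with $k>n/3$, Lemma \ref{lem:basic}, Markov's inequality with $\EE\,2^{\Poi(\mu)}=e^\mu$, and \eqref{eq:rho} give
\[
    \PP(\mathcal B)\le n\,2^{1-k}e^\mu\le2n\bigl(2^{-1/3}e^{1/5}\bigr)^n\to0 .
\]
For those with $k\le n/3$, Chebyshev's inequality gives $\PP(N<2k)\le9/n$, so we only need the sum in \eqref{eq:lens} to be $o(1/(\mu n))$.
\begin{itemize}
    \item Extended to all $\ell\ge0$, the sum equals $e^{-qc_2\mu}=e^{-c_1\mu}$. This settles \eqref{C1}.
    \item If $k-2\le c_2\mu$, then $p_{c_2\mu}(\ell)$ is nondecreasing for $\ell\le k-2$, so the sum is at most $p_{c_2\mu}(k-2)/q$. This settles \eqref{C2}.
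\end{itemize}
The one remaining case, \eqref{C2} with $d=1$, opens the next section.
\end{proof}

\section{Proofs in dimension one}\label{sec:one}

Here $U$ is a circle, $c_2=1/2$, and we write $\lambda=nr=c_2\mu$.

\begin{proof}[Proof of Theorem \ref{thm:main} under \eqref{C2} for $d=1$]
Name the endpoints of a false edge so that $X_j\in(X_i,X_i+r]$. All vertices in this arc belong to $S_{ij}\setminus\{i\}$, so their number is between $1$ and $k-1$. By \eqref{eq:mecke} and $k-2\le\lambda$,
\[
    \PP(\mathcal B)\le n\sum_{\ell=1}^{k-1}p_\lambda(\ell)\le n\Bigl(k-2+\frac{\lambda}{k-1}\Bigr)p_\lambda(k-2)\le\mu n\,p_\lambda(k-2)\to0 .\qedhere
\]
\end{proof}

The rest of this section concerns only the counterexamples.

\begin{proof}[Proof of Theorem \ref{thm:negative}]
(i) In this setting $\lambda=k-1$. Call $x\in U$ a \textit{trap} for a finite set $\eta\subset U$ if $(x,x+r]$ contains exactly $\lambda$ points of $\eta$ and, with $y$ the last of them, $[y-r,x)$ contains none. This depends only on $\eta\cap B(x,r)$. Suppose that $\eta$ is a Poisson process of intensity $n$. Given that $(x,x+r]$ contains $\lambda$ points, the gap $g=x+r-y$ has mean $r/(\lambda+1)<1/n$. The arc $[y-r,x)$ has length $g$, so by Jensen's inequality it is empty with conditional probability $\EE e^{-ng}\ge e^{-1}$. By Stirling's formula, $x$ is thus a trap with probability at least $e^{-1}p_\lambda(\lambda)\ge c/\log n$, for a constant $c>0$.

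Put $M=\lceil n^{1/4}\rceil$ and $\eta=\{X_i: M<i\le N\}$, which is independent of $X_1,\dots,X_M$. Since the Poisson law is unimodal, the total variation distance between the laws of $N-M$ and $N$ is at most $M\max_\ell p_n(\ell)=O(M/\sqrt n)$. So, at a cost $o(1)$ in probability, we may treat $\eta$ as a Poisson process of intensity $n$. The balls $B(X_i,r)$, $i\le M$, are disjoint with probability $1-O(M^2r)\to1$. Given centres with this property, one of them is a trap with probability at least $1-(1-c/\log n)^M\to1$.

Let $i\le M$ be the first index for which $X_i$ is a trap, and let $j$ be the vertex at the corresponding point $y$. The vertices in $B(X_i,r)\cap B(X_j,r)=[y-r,X_i+r]$ are exactly $i$ and the $k-1$ vertices in $(X_i,X_i+r]$, and they form a clique. Because $kM=o(n)$, w.h.p.\ none of the vertices $1,\dots,M,j$ is planted. Then $ij$ is accepted, so the lexicographic scan stops at an edge with an endpoint in $\{1,\dots,M\}$. The output contains this unplanted endpoint, and hence differs from $K$.

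(ii) Divide the circle into $\lceil2\sqrt n\rceil$ equal arcs. By a Chernoff bound, w.h.p.\ each contains more than $k$ vertices. Then every arc of length $n^{-1/2}$ contains an unplanted vertex. With probability $1-O(k^2n^{-1/2})$, all planted pairs are at distance at most $2r-n^{-1/2}$, so that their balls of radius $r$ share an arc of length $n^{-1/2}$. Thus w.h.p.\ every planted pair has an unplanted common neighbour. No edge inside $K$ is then accepted, and the output is not $K$.
\end{proof}

\section{Conclusions and future research}\label{sec:conclusion}

For $d\ge2$, the recovery theorem of \cite{ablm} follows from the elementary bounds of Lemma \ref{lem:basic} and the single inequality \eqref{eq:lens}. Treating the size check and the clique check together is what shortens the proof: the clique check supplies the factor $(1-q)^\ell$, which makes it enough to know that the lens holds \textit{at most} $k-2$ vertices. On the circle this factor is absent, and the algorithm can fail even when $\mu\gg\log n$.

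We have not tried to optimise the constant in \eqref{C1}. The lens $r\Lambda$ contains a ball of diameter $r$, and the rest of the lens is empty with probability $e^{-(c_2-2^{-d})\mu}$. This suggests that $\log n/(c_2-2^{-d})$ may be, to first order, the average degree above which the CN-algorithm recovers cliques of every size when $d\ge2$. We leave this question open.

\end{document}
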